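# Gaussian-Optimal Given-Bandwidth Confidence Regions at High Confidence Under a Moment-Ratio Bound of Any Order Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract** We study given-bandwidth confidence regions for a linear combination of high-dimensional mean vectors. The only distributional assumption is a known bound on a moment of some order above two for the standardized one-dimensional projections. The covariance matrices are unknown and arbitrary. We give a rule for discarding a few observations after which the statistic of Aoshima and Yata obeys the Gaussian Chernoff bounds, with their exact leading constants, once the sample size is a large multiple of $\log(1/\alpha)$. This yields a two-stage procedure with finite-sample coverage $1-\alpha$ in every dimension. With probability $1-\alpha$, it uses at most $(1+\varepsilon)n_*+O\{\log(1/\alpha)\}$ observations. As $\alpha\to0$, no sequential procedure can improve on $n_*$ to first order, even for Gaussian data with known covariance matrices. Second moments alone do not suffice. For $\alpha\le c/n^2$ and large dimension, the best bandwidth is then of order $\alpha^{-1/2}/n$. The discarding rule is a combinatorial search, and we do not claim computational efficiency.

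## 1 Introduction

In high dimension, the error of a sample mean may be large while its length is known very accurately. The mean vector can then be located in a thin spherical shell, even when the sample size is far below the dimension.

Let $\pi_1,\dots,\pi_k$ be independent $p$-variate populations with unknown means $\mu_i$ and unknown covariance matrices $\Sigma_i\neq O$. The target is $\mu=\sum_i b_i\mu_i$, for known nonzero scalars $b_i$. Given $n_i$ observations from $\pi_i$, with sample mean $\bar x_i$ and sample covariance matrix $S_i$, put
$$T_{\mathbf n}=\sum_i b_i\bar x_i,\qquad \widehat\Sigma_{\mathbf n}=\sum_i b_i^2\operatorname{tr}(S_i)/n_i,\qquad \Omega_{\mathbf n}=\sum_i b_i^2\Sigma_i/n_i .$$
A *shell* is a set $\{\nu:\|T-\nu\|^2\in I\}$, where $I$ is an interval. Its *bandwidth* is half the length of $I$. Aoshima and Yata (2011) asked how many observations are needed for a shell of given bandwidth $\delta$ to cover $\mu$ with probability $1-\alpha$. Their answer rests on a limit theorem, which they later extended as follows.

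**Theorem 1** (Aoshima and Yata 2015) *Assume a linear factor model whose factors have bounded fourth moments and the mixed fourth moments of independent variables. Assume that $\|\Sigma_i\|/\operatorname{tr}(\Sigma_i^2)^{1/2}\to0$ for each $i$. Then $\|T_{\mathbf n}-\mu\|^2-\widehat\Sigma_{\mathbf n}$, divided by its standard deviation, converges in law to $N(0,1)$ as $p$ and all the $n_i$ tend to infinity.*

Here the norm of a matrix is its operator norm. Theorem 1 gives a two-stage procedure whose coverage is correct in the limit for fixed $\alpha$. For the related test of Chen and Qin (2010), large eigenvalues were treated by Aoshima and Yata (2018) and Wang and Xu (2022), again asymptotically. Blanchard and Fermanian (2021) gave finite-sample tests for Gaussian or bounded data.

Small values of $\alpha$ arise whenever many regions must hold simultaneously, and they raise a different difficulty. With probability of order $\alpha$, four moments allow an observation $(n/\alpha)^{1/4}$ standard deviations from the mean. Robust mean estimators overcome this for confidence balls; see Catoni (2012), Lugosi and Mendelson (2019), Lee and Valiant (2022) and Gupta et al. (2023). Hammouda et al. (2026) studied the limits of data-driven intervals for a scalar mean. Joly and Lugosi (2016) estimated means of degenerate kernels, at a rate proportional to $\log(1/\alpha)/n$. None of these results gives a thin shell. For that, the realized squared error must be determined from both sides, with an accuracy that may be a vanishing fraction of its size.

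We work under one assumption.

**(A-i)** There are $r\in(0,1/2]$ and $\kappa<\infty$ such that, for each $i$, $x\sim\pi_i$ and all $u\in R^p$,
$$E|u^T(x-\mu_i)|^{2+2r}\le\kappa\,(u^T\Sigma_iu)^{1+r}.$$

The moment condition in Theorem 1 bounds the kurtosis of every projection, so it implies (A-i). Linear maps preserve (A-i). By Rosenthal's inequality, so do sums of independent vectors, with a new $\kappa$ that depends only on the old one.

We show that, under (A-i), heavy tails and unknown covariance matrices cost nothing to first order at high confidence, apart from $O\{\log(1/\alpha)\}$ observations. In Section 2, we give the discarding rule and its tail bounds. In Section 3, we estimate the critical values by a trimmed cross-data matrix. In Section 4, we construct confidence regions. In Section 5, we determine the sample sizes and prove their optimality as $\alpha\to0$. In Section 6, we show that second moments do not suffice. All proofs are in the Appendix.

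## 2 Gaussian tail bounds under mild conditions

Throughout, $\alpha\in(0,1/2)$, $L=\log(4/\alpha)$ and $\varepsilon\in(0,1/10]$. For a matrix $\Gamma$ with singular values $\lambda_1\ge\lambda_2\ge\cdots$, let
$$\psi(\theta)=\sum_j\Big\{-\tfrac12\log(1-2\theta\lambda_j)-\theta\lambda_j\Big\},$$
with $\psi(\theta)=\infty$ if $2\theta\lambda_1\ge1$. Define
$$q_\pm(\Gamma)=\inf_{\theta>0}\frac{L+\psi(\pm\theta)}{\theta},\qquad w(\Gamma)=\frac{q_+(\Gamma)+q_-(\Gamma)}2 .$$
If $Z\sim N_p(0,\Gamma)$, then $\psi$ is the cumulant generating function of $\|Z\|^2-\operatorname{tr}\Gamma$. Thus $q_+$ and $-q_-$ are its Chernoff bounds at level $e^{-L}$.

Both $q_+$ and $q_-$ are homogeneous of degree one and nondecreasing in each $\lambda_j$. Put $F^2=\sum_j\lambda_j^2$ and $s=\lambda_1+F/\sqrt L$. For $\theta\ge0$ we have $0\le\psi(-\theta)\le\theta^2F^2\le\psi(\theta)$. Also $\psi(\theta)\le\theta^2F^2/(1-2\theta\lambda_1)$ when $0\le 2\theta\lambda_1<1$ (Laurent and Massart 2000). Hence
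$$sL\le q_+\le2sL,\qquad 0\le q_-\le 2sL. \tag{1}$$

In this section and the next, $x_1,\dots,x_n$ are i.i.d. with mean $\mu$ and covariance matrix $\Sigma$, and $q_\pm$ and $w$ refer to $\Sigma$. For $S\subset\{1,\dots,n\}$, let $\bar x_S$ be the mean of the corresponding observations. Put
$$\widehat\Sigma_S=\frac{\sum_{j\in S}\|x_j-\bar x_S\|^2}{|S|(|S|-1)},\qquad U(S)=\|\bar x_S-\mu\|^2-\widehat\Sigma_S .$$
This is the statistic of Theorem 1, computed on $S$.

We discard $K=\lceil L\log(n/L)\rceil$ observations. Define
$$\Psi(S)=\max_{a,a'}\Big(\sum_j a_jx_j\Big)^T\Big(\sum_j a'_jx_j\Big).$$
The maximum is over unit vectors $a,a'\in R^n$ with disjoint supports in $S$, such that the entries of each sum to zero and $a$ has at most $4K$ nonzero entries. Thus $\Psi$ measures how strongly a small group of observations is aligned with the others. Let $\widehat S$ minimize $\Psi(S)$ over the sets of size $n-K$, with ties broken in a fixed order. This rule uses only the data and $\alpha$.

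**Theorem 2** *Assume* (A-i). *There is $C=C(\varepsilon,r,\kappa)$ such that, for every $p$, $\Sigma$, $\alpha$ and $n\ge CL$,*
$$P\{nU(\widehat S)>q_++\varepsilon w\}\le(1+\varepsilon)e^{-L},\qquad P\{nU(\widehat S)<-q_--\varepsilon w\}\le(1+\varepsilon)e^{-L}.$$

*Remark 1* Let $\alpha\to0$. If $\lambda_1\sqrt L/F\to0$, then $q_\pm\sim2F\sqrt L\sim z_{\alpha/2}\{2\operatorname{tr}(\Sigma^2)\}^{1/2}$, where $z_{\alpha/2}$ is the upper $\alpha/2$ point of $N(0,1)$. This is the critical value suggested by Theorem 1. If instead $\Sigma$ has rank one, then $w\sim\lambda_1L$. Theorem 2 covers these cases and all intermediate spectra, down to $\alpha=e^{-o(n)}$.

*Remark 2* Discarding hardly enlarges the radius. The quantity $\widehat\Sigma_{\widehat S}$ is at most $n(n-1)/\{(n-K)(n-K-1)\}$ times its full-sample value.

## 3 Estimation of $q_+$ and $q_-$

The critical values depend on the whole spectrum of $\Sigma$. We estimate them by trimming a version of the cross-data matrix of Yata and Aoshima (2010). Let $n'=\lfloor n/4\rfloor$. For $i,j\le n'$, put
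$$u_i=\frac{x_{4i-3}-x_{4i-2}}{\sqrt2},\qquad u'_j=\frac{x_{4j-1}-x_{4j}}{\sqrt2},\qquad H=\big(u_i^Tu'_j/n'\big).$$
Write $H_{I,J}$ for the submatrix with rows $I$ and columns $J$. Define
$$\hat q_\pm=\min_{|I|=|J|=n'-K}q_\pm(H_{I,J}),\qquad \hat w=(\hat q_++\hat q_-)/2 .$$

**Theorem 3** *Assume* (A-i). *There is $C=C(\varepsilon,r,\kappa)$ such that, for every $p$, $\Sigma$, $\alpha$ and $n\ge CL$,*
$$P\{|\hat q_+-q_+|\le\varepsilon w\ \text{ and }\ |\hat q_--q_-|\le\varepsilon w\}\ge1-\varepsilon e^{-L}.$$

## 4 Applications

### 4.1 Confidence region for one mean vector

Define the shell
$$R=\Big\{\nu\in R^p:\ \widehat\Sigma_{\widehat S}-\frac{\hat q_-+\varepsilon\hat w}{n}\le\|\bar x_{\widehat S}-\nu\|^2\le\widehat\Sigma_{\widehat S}+\frac{\hat q_++\varepsilon\hat w}{n}\Big\}. \tag{2}$$

**Corollary 1** *Assume* (A-i) *and $n\ge C(\varepsilon,r,\kappa)L$. With probability at least $1-3\alpha/4$, the shell $R$ contains $\mu$ and has bandwidth at most $(1+2\varepsilon)w(\Sigma)/n$.*

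### 4.2 Confidence region for multisample mean vectors

Let $m\ge C(\varepsilon,r,\kappa)L$ be an integer, and suppose that $n_i=ml_i$ for integers $l_i$. Split the $i$th sample into $m$ blocks of size $l_i$, with means $\bar x_{i(j)}$. The vectors
$$z_j=\sum_i b_i\bar x_{i(j)},\qquad j=1,\dots,m, \tag{3}$$
are i.i.d. with mean $\mu$ and covariance matrix $m\Omega_{\mathbf n}$, and they satisfy (A-i). Corollary 1 therefore applies to them, with the bandwidth bound $(1+2\varepsilon)w(\Omega_{\mathbf n})$.

## 5 Sample size determination

For given $\delta>0$, the benchmark is
$$n_*=\inf\Big\{\sum_i n_i:\ n_i>0\text{ real},\ w(\Omega_{\mathbf n})\le\delta\Big\}.$$
It includes the best allocation among the populations.

### 5.1 Two-stage procedure

Let $G=\lceil k/\varepsilon\rceil$ and $m=\lceil CL\rceil$, with $C$ as in Theorem 4.

1. Take pilot observations $x_{ij}$, $j\le m$, from each $\pi_i$. For every $g\in\{1,\dots,G\}^k$, compute the estimate $\hat w_g$ of Section 3 from the $m$ vectors $\sum_i b_ig_i^{-1/2}x_{ij}$. Choose $g$ to minimize $\hat w_g\sum_i g_i$, and set
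$$N_i=m\Big(\Big\lfloor\frac{(1+4\varepsilon)g_i\hat w_g}{\delta m}\Big\rfloor+1\Big).$$
2. Take $N_i$ new observations from each $\pi_i$. Form the vectors (3) from them and compute the shell (2). Replace its interval by the interval of length $2\delta$ with the same midpoint. Call the resulting shell $R_\delta$.

The total sample size is $N=km+\sum_iN_i$.

**Theorem 4** *Assume* (A-i). *There is $C=C(\varepsilon,r,\kappa,k)$ such that, for all $p$, $\Sigma_i$, $\delta$ and $\alpha$,*
$$P\big\{\mu\in R_\delta\ \text{ and }\ N\le(1+7\varepsilon)n_*+2km\big\}\ge1-\alpha .$$

### 5.2 Optimality

Consider any procedure that samples the populations sequentially, stops almost surely and reports a shell. It may randomize, choose the next population adaptively and use any center.

**Theorem 5** *There is $\alpha_0(\varepsilon)>0$ with the following property. Let $\alpha\le\alpha_0(\varepsilon)$ and let $\pi_i=N_p(\mu_i,\Sigma_i)$, where the $\Sigma_i$ are arbitrary and known. Suppose that a procedure covers $\mu$ with probability at least $1-\alpha$ for all values of the means.*

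(i) *If its bandwidth is $\delta$, then for some values of the means it takes at least $(1-\varepsilon)n_*$ observations with probability at least $1-\varepsilon$.*

(ii) *If $k=1$, $b_1=1$ and the sample size $n$ is fixed, then for some $\mu$ its possibly random bandwidth is at least $(1-\varepsilon)w(\Sigma)/n$ with probability at least $1-\varepsilon$.*

Thus, when $\alpha\to0$ and $\log(1/\alpha)=o(n_*)$, the first-order minimax sample size is $n_*$. This holds both under (A-i) with unknown covariance matrices and under normality with known ones, for every dimension and spectrum.

*Remark 3* The coverage statements hold for every $\alpha\in(0,1/2)$, but optimality is asserted only as $\alpha\to0$. For fixed $\alpha$, Chernoff bounds are conservative. Choosing $m$ requires $r$ and $\kappa$. We have not evaluated $C$ numerically, and the searches defining $\widehat S$ and $\hat q_\pm$ are combinatorial.

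## 6 Failure under second moments alone

Finite covariance suffices for a confidence ball of Gaussian order (Lugosi and Mendelson 2019). It does not suffice for a shell.

**Theorem 6** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $\alpha\le c/n^2$ and $p\ge p_0(n,\alpha)$. Suppose that a shell of bandwidth $\delta$, based on $n$ observations, covers the mean with probability at least $1-\alpha$ for every distribution on $R^p$ with $\operatorname{tr}(\Sigma^2)\le1$. Then*
$$\delta\ge\frac{c}{n\sqrt\alpha}.$$

The untrimmed statistic has variance $2\operatorname{tr}(\Sigma^2)/\{n(n-1)\}$, so Chebyshev's inequality attains $\delta=2/(n\sqrt\alpha)$. In the range of Theorem 6, no robust method improves this by more than a constant factor. Under (A-i), with any $r>0$ and $n\ge CL$, Theorem 2 and (1) replace $\alpha^{-1/2}$ by at most a multiple of $\log(4/\alpha)$.

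## Appendix

Put $\zeta=L/n$, $t=K\log(n/L)$ and $y_j=x_j-\mu$. We use the following conventions through the proof of Theorem 3.

- Constants $c,C>0$ depend only on $\varepsilon,r,\kappa$, and $\zeta$ is sufficiently small in terms of these.
- The letter $\eta$ denotes a deterministic quantity bounded by $C\zeta^\gamma$ for some $\gamma=\gamma(r)>0$. It may change from line to line, and it absorbs powers of $\log(1/\zeta)$.
- "With high probability" (w.h.p.) means with probability at least $1-Ce^{-cK}$. The exceptional probability is an arbitrarily small multiple of $e^{-L}$ when $\zeta$ is small.
- A random set $A$ is *adapted* to a filtration $(\mathcal F_j)$ if $\{j\in A\}\in\mathcal F_j$. We write $E_{j-1}$ for expectation given $\mathcal F_{j-1}$.

There are at most $e^{Ct}$ subsets of $\{1,\dots,n\}$ of size at most $10K$. If a centered vector $v$ with covariance matrix $\Gamma$ satisfies (A-i), Minkowski's inequality gives
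$$E(v^TMv)^{1+r}\le\kappa\operatorname{tr}(M\Gamma)^{1+r}\quad\text{for } M\succeq O. \tag{4}$$

The proof of Theorem 2 constructs an unobservable set with small $\Psi$ on which the statistic has Gaussian tails (Lemmas 1, 2 and 4). It then shows that all large sets with small $\Psi$ give almost the same statistic (Lemma 3). Comparing two good sets through their intersection is an idea from robust estimation; see Steinhardt et al. (2018). Lemma 1 adapts the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), and the Gaussian smoothing argument of Oliveira (2016).

**Lemma 1** *Let $v_1,\dots,v_n$ be vector martingale differences that satisfy* (A-i) *conditionally on the past. Suppose that their conditional covariance matrices satisfy $\|\Gamma_j\|+\operatorname{tr}(\Gamma_j)/L\le\sigma^2$ for a constant $\sigma>0$. There is an adapted set $A$, containing every $j$ with $v_j=0$, such that w.h.p. $|A^c|\le K/4$ and the following holds. For every $E\subset A$ with $|E^c|\le10K$, the matrix $\Delta_E=\sum_{j\in E}v_jv_j^T-\sum_{j\le n}\Gamma_j$ satisfies*
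$$\|\Delta_E\|+|\operatorname{tr}\Delta_E|/L\le\eta n\sigma^2, \tag{5}$$
*and*
$$\max_j\Big\|\sum_{i\in E,\,i\le j}v_i\Big\|^2\le Ctn\sigma^2. \tag{6}$$

*Proof* Let $h=\zeta^{1/2}$, and rescale so that $n\sigma^2=1/(20h^r)$. Then $\tau_j=\operatorname{tr}\Gamma_j$ satisfies $\tau_j\le L\sigma^2\le h/20$ and $h^r\sum_j\tau_j\le L$.

*Construction.* Start from $M_0=I$. Call step $j$ regular if $\operatorname{tr}(M_{j-1}^{-1}\Gamma_j)\le h$. Put $c_j=1+C_1h^r$ at regular steps and $c_j=3$ otherwise, where $C_1$ is chosen below. Let
$$M'_j=M_{j-1}+c_j\Gamma_j,\qquad a_j=v_j^T(M_j')^{-1}v_j,\qquad d_j=\|v_j\|^2 .$$
Put $j$ in $A$ if $a_j\le1/2$ and $d_j\le1/2$. Set $M_j=M'_j-1_A(j)v_jv_j^T$. Each $M_j$ is positive definite.

Let $\Phi_j=\operatorname{tr}(M_j-I)-\log\det M_j\ge0$. Put $g_j=\log\det M'_j-\log\det M_{j-1}$ and $\bar a_j=E_{j-1}a_j$. Diagonalization gives
$$g_j\ge c_j\bar a_j,\qquad g_j\ge\log\{1+c_j\operatorname{tr}(M_{j-1}^{-1}\Gamma_j)\}.$$
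We have
$$2^{1(j\notin A)}e^{\Phi_j-\Phi_{j-1}}=e^{c_j\tau_j-g_j}X_j, \tag{7}$$
where $X_j=e^{-d_j}/(1-a_j)$ if $j\in A$, and $X_j=2$ otherwise. In both cases,
$$X_j\le1+a_j-d_j+C(a_j^{1+r}+d_j^{1+r}),\qquad X_j\le1+2a_j+2d_j .$$

At a regular step, $\bar a_j\le h$. The first bound and (4) show, for large $C_1$, that the conditional mean of (7) is at most $\exp(2C_1h^r\tau_j)$. At an irregular step, $g_j\ge3\bar a_j$ and $g_j\ge\log(1+3h)\ge2h$. The second bound shows that the conditional mean is at most $\exp(5\tau_j-g_j/3)\le e^{-h/4}$.

If $N_0$ is the number of irregular steps, it follows that $E(2^{|A^c|}e^{hN_0/4})\le e^{CL}$. Hence w.h.p. $|A^c|\le K/4$ and $N_0\le K/h\le\eta n$.

*Upper bounds in* (5). Since $M_n\succ O$,
$$\sum_{j\in A}v_jv_j^T\preceq I+\sum_jc_j\Gamma_j\preceq\sum_j\Gamma_j+\eta n\sigma^2I .$$
Also $\exp\{1_A(j)d_j\}\le1+d_j+Cd_j^{1+r}$. By (4), $E\exp[\sum_j\{1_A(j)d_j-\tau_j\}]\le e^{CL}$. Thus w.h.p. $\operatorname{tr}\Delta_A\le K\le\eta Ln\sigma^2$. Both bounds pass to subsets of $A$.

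*Lower bounds in* (5). We use the following consequence of Ville's inequality and the variational formula for relative entropy. Suppose that $\exp Y_j(\xi)$ is a supermartingale starting from 1 for each vector $\xi$. Mixing over $\xi\sim N(0,I/L)$ shows that, with probability at least $1-e^{-x}$,
$$E_{\xi\sim N(u,I/L)}Y_j(\xi)\le L/2+x\quad\text{for all $j$ and all }\|u\|\le1. \tag{8}$$
Since $e^{-\min(z,1)}\le1-z+z^{1+r}$ for $z\ge0$, we may take $x=K$ and
$$Y_j(\xi)=\sum_{i\le j}\big[L\xi^T\Gamma_i\xi-\kappa(L\xi^T\Gamma_i\xi)^{1+r}-\min\{L(\xi^Tv_i)^2,1\}\big].$$
Put $P_u=uu^T+I/L$. Then $\operatorname{tr}(P_u\Gamma_i)\le\sigma^2$ and $E_\xi(\xi^T\Gamma_i\xi)^{1+r}\le C\sigma^{2+2r}$. Bound the minimum by its first argument for $i\in E$, and by 1 otherwise. This gives
$$\operatorname{tr}(P_u\Delta_E)\ge-Cn\sigma^2(L\sigma^2)^r-CK/L\ge-\eta n\sigma^2 .$$
Taking $u=0$ bounds $\operatorname{tr}\Delta_E$ from below. Taking unit vectors $u$, and using the upper bound on the trace, completes (5).

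*Proof of* (6). Fix $E$ and let $\theta=\{t/(n\sigma^2)\}^{1/2}$. Since $e^{z-z^2/2}\le1+z+z^2/2$, we may use (8) with
$$Y_j(\xi)=\sum_{i\in E,\,i\le j}\big\{\theta\xi^Tv_i-\tfrac12\theta^2(\xi^Tv_i)^2-\tfrac12\theta^2\xi^T\Gamma_i\xi\big\}.$$
Take $x=Ct$ and a union bound over $E$. When $E\subset A$, (5) yields $\theta u^T\sum_{i\in E,i\le j}v_i\le C\theta^2n\sigma^2+Ct$. This is (6). □

**Lemma 2** *There is a set $A$, adapted to the filtration of the observations, such that w.h.p. $|A^c|\le K/2$, $\Psi(A)\le\eta ns$, and*
$$\max_j\Big\|\Sigma^{1/2}\sum_{i\in E,\,i\le j}y_i\Big\|^2\le Ctns^2\quad\text{for all }E\subset A\text{ with }|E^c|\le K. \tag{9}$$

*Proof* Apply Lemma 1 to $\Sigma^{1/2}y_j$ with $\sigma=s$, and call the resulting set $A_1$. Then (9) holds for subsets of $A_1$. Comparing (5) for $A_1$ and $A_1\setminus J$ gives
$$\Big\|\sum_{j\in J}\Sigma^{1/2}y_jy_j^T\Sigma^{1/2}\Big\|\le\eta ns^2\quad\text{for }J\subset A_1,\ |J|\le4K. \tag{10}$$

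Let $Y_j$ be the $p\times n$ matrix whose $i$th column is $y_i$ if $i\in A_1$ and $i<j$, and zero otherwise. Put $v_j=Y_j^Ty_j$, with conditional covariance matrix $\Gamma_j=Y_j^T\Sigma Y_j$. Replace $v_j$ by zero if $\|\Gamma_j\|+\operatorname{tr}(\Gamma_j)/L>2ns^2$. By (5) for $A_1$, w.h.p. no replacement occurs. Lemma 1 with $\sigma^2=2ns^2$ gives a set $A_2$. Let $A=A_1\cap A_2$.

Let $V$ be the $n\times n$ matrix with rows $1_{A_2}(j)v_j^T$. Let $a,a'$ be as in the definition of $\Psi(A)$, and let $J$ be the support of $a$. Their zero sums and disjoint supports give
$$\Big(\sum a_jx_j\Big)^T\Big(\sum a'_jx_j\Big)=a^T(V+V^T)a'\le\|V^Ta\|+\|Va\|.$$
As in (10), $\|V^Ta\|^2\le\|\sum_{j\in J}v_jv_j^T\|\le\eta n^2s^2$. By (5) and (10),
$$\|Va\|^2\le\sum_j\|\Sigma^{1/2}Y_ja\|^2+\eta n^2s^2\le\eta n^2s^2 .\qquad□$$

**Lemma 3** *W.h.p., for all $E\subset S\subset\{1,\dots,n\}$ with $|E^c|\le2K$,*
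$$|U(S)-U(E)|\le C\sqrt{Kt}\,\Psi(S)/n^2 .$$

*Proof* We first give a scalar bound. Consider between $n/2$ and $n$ i.i.d. centered variables $\xi_i$ with variance $\sigma^2>0$ that satisfy (A-i). Let $x\ge1$, with $x/n$ small. With probability at least $1-Ce^{-x}-e^{-cn}$, the following three statements hold.

- At most $Cx$ of the $|\xi_i|$ exceed $\sigma(n/x)^{1/2}$, by the binomial Chernoff bound.
- The sum of the remaining variables is at most $C\sigma(nx)^{1/2}$ in absolute value, by Bernstein's inequality. Its mean is at most $\sigma(nx)^{1/2}$ in absolute value.
- We have $\sum\xi_i^2\ge n\sigma^2/8$, by Hoeffding's inequality for $\min(\xi_i^2,C\sigma^2)$. The mean of this variable is at least $\sigma^2/2$ by (A-i).

Applying the Cauchy–Schwarz inequality to the large terms gives $|\sum\xi_i|\le C(x\sum\xi_i^2)^{1/2}$. Since $x/n$ is small, this implies
$$\Big|\sum\xi_i\Big|\le C\Big\{x\sum(\xi_i-\bar\xi)^2\Big\}^{1/2}. \tag{11}$$
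The bound is trivial if $\sigma=0$.

Write $y_D=\sum_{i\in D}y_i$. Fix disjoint sets $I,I',D$ with $|I|=|I'|\le2K$ and $|D^c|\le10K$. Condition on $v=y_I-y_{I'}$, and apply (11) to $\xi_i=v^Ty_i$, $i\in D$. With $x=Ct$, a union bound makes (11) valid w.h.p. for all such triples. If the three sets lie in $S$, the definition of $\Psi$ gives $\sum_D(\xi_i-\bar\xi)^2\le4K\Psi(S)^2$. Hence
$$|(y_I-y_{I'})^Ty_D|\le\rho:=C\sqrt{Kt}\,\Psi(S). \tag{12}$$
If instead $D\subset S\setminus(I\cup I')$ has at most $4K$ elements, (12) holds with $2\rho$. To see this, apply (12) to $S\setminus(I\cup I')$ and to $S\setminus(I\cup I'\cup D)$, and subtract.

Now $U(S)=\sum_{i\ne j\in S}y_i^Ty_j/\{|S|(|S|-1)\}$. It is therefore the average of $U(E')$ over the sets $E'\subset S$ with $|E'|=|E|$. For such a set, pair the elements $i_l$ of $E\setminus E'$ with the elements $i'_l$ of $E'\setminus E$. There are at most $2K$ pairs. With $d_l=y_{i_l}-y_{i'_l}$ and $e_l=y_{i_l}+y_{i'_l}$,
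$$|E|(|E|-1)\{U(E)-U(E')\}=2\Big(\sum_ld_l\Big)^Ty_{E\cap E'}+\sum_{l\ne l'}d_l^Te_{l'} .$$
The first term is at most $2\rho$ in absolute value. The second is four times the average of $(\sum_{l\in J}d_l)^T(\sum_{l\notin J}e_l)$ over all sets $J$ of pairs, so it is at most $8\rho$ in absolute value. Averaging over $E'$ proves the lemma. □

**Lemma 4** *Let $0<|\theta|\le1/(\varepsilon s)$ and $2\theta\lambda_1\le1-\varepsilon$. Let $A$ be as in Lemma 2. There are a set $S_0\subset A$ and a variable $Z>0$ with $EZ\le1$ such that w.h.p. $|S_0^c|\le K$ and*
$$\frac\theta n\sum_{i\ne j\in S_0}y_i^Ty_j\le\psi(\theta)+\log Z+\eta L .$$

*Proof* Put $B_j=\theta\{I-2\theta(1-j/n)\Sigma\}^{-1}$. These matrices commute with $\Sigma$ and satisfy
$$\|B_j\|\le C/s,\qquad O\preceq B_j-\theta I\preceq C\Sigma/s^2,\qquad B_{j-1}-B_j=\tfrac2nB_{j-1}\Sigma B_j\succeq O .$$
We build $S_0$ recursively. With sums restricted to indices in $S_0$, let
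$$R_j=n^{-1/2}\sum_{i\le j}y_i,\qquad \Phi_j=\frac\theta n\sum_{i\ne i';\ i,i'\le j}y_i^Ty_{i'}+R_j^T(B_j-\theta I)R_j .$$
Then $\Phi_0=0$, and $\Phi_n$ is the quantity to be bounded. Put
$$a_j=2n^{-1/2}y_j^TB_jR_{j-1},\qquad d_j=y_j^T(B_j-\theta I)y_j/n,\qquad\omega_j=E_{j-1}a_j^2 .$$
Since $\omega_j=4R_{j-1}^TB_j\Sigma B_jR_{j-1}/n$, direct expansion gives
$$\Phi_j-\Phi_{j-1}=1_{S_0}(j)(a_j+d_j)-\{1+O(1/n)\}\,\omega_j/2. \tag{13}$$
Also $\bar d_j=Ed_j=\theta\psi'\{\theta(1-j/n)\}/n\le C\zeta$. By convexity of $\psi$, $\sum_j\bar d_j\le\psi(\theta)$.

Call $j$ active if $\omega_j\le C_2t/n$, where $C_2$ is chosen below. This event is determined by the past. Let $\beta=\zeta^{r/6}$. Put $j$ in $S_0$ if $j\in A$, $j$ is active, and $\max(|a_j|,d_j)\le\beta$.

For active $j$, (A-i) and (4) give
$$\beta^{-3}E_{j-1}(|a_j|^{2+2r}+d_j^{1+r})\le C\zeta^{-r/2}(t/n)^{1+r}\le\eta\zeta. \tag{14}$$
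An active index therefore exceeds the threshold $\beta$ with conditional probability at most $\eta\zeta$. By the exponential Markov inequality, w.h.p. at most $K/2$ active indices do so.

Work on this event and that of Lemma 2, and suppose that $j$ is the first inactive index. Before time $j$, the set $S_0$ agrees with a set $E$ allowed in (9). Hence $\omega_j\le C\|\Sigma^{1/2}R_{j-1}\|^2/(ns^2)\le Ct/n$, with a constant independent of $C_2$. This is a contradiction for large $C_2$. Thus w.h.p. all indices are active and $|S_0^c|\le K$.

Let $X_j=(a_j+d_j)1\{\max(|a_j|,d_j)\le\beta\}$. Then
$$e^{X_j}\le1+a_j+d_j+a_j^2/2+C\beta^{-3}(|a_j|^{2+2r}+d_j^{1+r}).$$
Below the threshold, this follows from Taylor's formula and $|a|d\le|a|^3+d^{3/2}$. Above it, either $|a_j|\le d_j$ or $|a_j|\le\beta^{-3}|a_j|^{2+2r}$, so the right side is at least 1. By (14),
$$Z=\exp\sum_{j\text{ active}}(X_j-\bar d_j-\omega_j/2-\eta\zeta)$$
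has mean at most 1. For active $j$, we have $1_{S_0}(j)(a_j+d_j)\le X_j+2\beta1(j\notin A)$. Summing (13) gives, w.h.p.,
$$\Phi_n\le\log Z+\psi(\theta)+\eta L+\beta K+Ct/n .$$
The last two terms are absorbed in $\eta L$. □

**Lemma 5** *For each sign there is $\theta\in[1/(6s),1/(\varepsilon s)]$ such that $\pm2\theta\lambda_1\le1-\varepsilon$ and $\{L+\psi(\pm\theta)\}/\theta\le q_\pm+8\varepsilon sL$.*

*Proof* Choose $\theta_0$ attaining the infimum within $\varepsilon sL$. By (1), $L/\theta_0\le3sL$. Let $\theta=\min\{(1-\varepsilon)\theta_0,1/(\varepsilon s)\}$. Then $L/\theta\le L/\theta_0+7\varepsilon sL$. By convexity, $\psi(\pm\theta)/\theta\le\psi(\pm\theta_0)/\theta_0$. □

*Proof of Theorem 2* Fix a sign, take $\theta$ from Lemma 5, and apply Lemma 4 with $\pm\theta$. By Markov's inequality, $\log Z\le L$ with probability at least $1-e^{-L}$. On this event and the high-probability events above, $|S_0|\ge n-K$, and so
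$$\pm nU(S_0)\le q_\pm+9\varepsilon sL .$$
The function $\Psi$ is monotone under inclusion, and $A$ contains a set of size $n-K$. Hence both $\Psi(S_0)$ and $\Psi(\widehat S)$ are at most $\Psi(A)\le\eta ns$. Apply Lemma 3 to $S_0$ and to $\widehat S$, with $E=S_0\cap\widehat S$. This gives
$$n|U(\widehat S)-U(S_0)|\le\eta sL .$$
Therefore $\pm nU(\widehat S)\le q_\pm+10\varepsilon sL\le q_\pm+20\varepsilon w$, except with probability $e^{-L}+Ce^{-cK}$. Replace $\varepsilon$ by $\varepsilon/20$. □

*Proof of Theorem 3* We apply Lemma 1 twice, padding each sequence with zeros to length $n$. First apply it to $\Sigma^{1/2}u_i$ with $\sigma=s$, and obtain $A_1$. Conditionally on the $u_i$, apply it with $\sigma^2=2ns^2$ to the vectors $(1_{A_1}(i)u_i^Tu'_j)_{i\le n'}$, and obtain $A_2$.

Let $I\subset A_1$ and $J\subset A_2$ be subsets of $\{1,\dots,n'\}$ that each omit at most $2K$ indices. Let $Y_I$ have columns $u_i$, $i\in I$. The second application gives
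$$n'^2H_{I,J}H_{I,J}^T=n'Y_I^T\Sigma Y_I+\Delta,\qquad\|\Delta\|+|\operatorname{tr}\Delta|/L\le\eta n^2s^2 .$$
Here restriction to the rows and columns in $I$ changes the trace error by at most $2K$ times the operator norm error, which is absorbed in $\eta$.

The first application compares $\Sigma^{1/2}Y_IY_I^T\Sigma^{1/2}$ with $n'\Sigma^2$. By Weyl's inequality, the singular values $\hat\lambda_j$ of $H_{I,J}$ satisfy
$$\max_j|\hat\lambda_j-\lambda_j|\le\eta s,\qquad\Big|\sum_j\hat\lambda_j^2-F^2\Big|\le\eta Ls^2, \tag{15}$$
where both lists are padded with zeros.

Write $\psi(\theta)=\theta^2F^2+\sum_jf(\theta\lambda_j)$, where $f(0)=0$ and $f'(x)=4x^2/(1-2x)$. Let $\hat\psi$ be the same function for the $\hat\lambda_j$. Let $\theta$ be given by Lemma 5 for either spectrum. By (15), $c/s\le\theta\le C/s$ and $\pm2\theta\max(\lambda_1,\hat\lambda_1)\le1-\varepsilon/2$. Hence
$$|\hat\psi(\pm\theta)-\psi(\pm\theta)|\le\eta L+\eta\theta^2\sum_j(\lambda_j^2+\hat\lambda_j^2)\le\eta L .$$
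Using this once for each spectrum gives $|q_\pm(H_{I,J})-q_\pm|\le10\varepsilon sL$.

Some pair $(I,J)$ of this kind enters the minimum defining $\hat q_\pm$, which gives the upper bound. For an arbitrary pair in that minimum, passing to $(I\cap A_1,J\cap A_2)$ cannot increase any singular value. This gives the lower bound. Replace $\varepsilon$ by $\varepsilon/20$. □

*Proof of Corollary 1* Use Theorems 2 and 3 with $\varepsilon/4$. Their failure probabilities sum to at most $3e^{-L}=3\alpha/4$. Outside the failure events, $\hat q_\pm+\varepsilon\hat w\ge q_\pm+\varepsilon w/4$, so $\mu\in R$. The bandwidth is $(1+\varepsilon)\hat w/n\le(1+2\varepsilon)w/n$. □

*Proof of Theorem 4* Let $w_g=w(\sum_ib_i^2\Sigma_i/g_i)$. Apply Theorem 3 with $\varepsilon/G^k$ and take a union bound. With probability at least $1-\alpha/4$, we have $|\hat w_g-w_g|\le\varepsilon w_g$ for every $g$. On this event, monotonicity and homogeneity of $w$ give, for the chosen $g$,
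$$w(\Omega_{\mathbf N})\le\frac{\delta w_g}{(1+4\varepsilon)\hat w_g}\le\frac{\delta}{1+2\varepsilon}.$$
Apply Corollary 1 conditionally on the pilot sample. With conditional probability at least $1-3\alpha/4$, we have $\mu\in R\subset R_\delta$.

Take any allocation $(n_i)$ with $w(\Omega_{\mathbf n})\le\delta$ and total $n$. Put $g_i=\lceil Gn_i/n\rceil$. Then $\sum_ig_i\le(1+\varepsilon)G$ and $w_g\le n\delta/G$. Hence $\min_g(w_g\sum_ig_i)\le(1+\varepsilon)\delta n_*$. On the pilot event, it follows that
$$N\le2km+(1+4\varepsilon)(1+\varepsilon)^2n_*\le2km+(1+7\varepsilon)n_* .\qquad□$$

**Lemma 6** *Let $Z\sim N_p(0,\Gamma)$ and $L\ge L_0(\varepsilon)$. If a vector $a$ and an interval $I$ satisfy*
$$P(\|Z+a\|^2\notin I)<\tfrac12e^{-(1-\varepsilon/2)L},$$
*then $I$ has length at least $2(1-12\varepsilon)w(\Gamma)$.*

*Proof* We may assume $\Gamma\ne O$. Write $Q=\|Z\|^2-\operatorname{tr}\Gamma=\sum_j\lambda_j(\xi_j^2-1)$, with independent standard normal $\xi_j$. Let $L'=(1-\varepsilon)L$. Tilting by $e^{\theta Q}$ gives $\xi_j$ the variance $(1-2\theta\lambda_j)^{-1}$. Under the tilted law, $Q$ has mean $\psi'(\theta)$, and the relative entropy is $D(\theta)=\theta\psi'(\theta)-\psi(\theta)$.

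For the upper tail, let $\theta$ be the largest number in $(0,(1-\varepsilon)/(2\lambda_1)]$ with $D(\theta)\le L'$. Tilt by $\theta$, and then shift $\xi_1$ by $b$, where $b^2/2=L'-D(\theta)$. The shift is zero unless $\theta$ is the endpoint. The new law has relative entropy $L'$, and $Q$ has mean
$$\psi'(\theta)+\lambda_1b^2\ge(1-\varepsilon)\{L'+\psi(\theta)\}/\theta\ge(1-\varepsilon)^2q_+ .$$
The log-likelihood ratio is $\theta Q-\psi(\theta)+(1-2\theta\lambda_1)(b\xi_1-b^2/2)$. Note that $\theta^2F^2\le D(\theta)\le L$ and $b^2\le2L$.

For the lower tail, tilt by $-\theta$, where $\theta$ is the largest number in $(0,1/(\varepsilon s)]$ with $D(-\theta)\le L'$. Then $-Q$ has mean
$$\{D(-\theta)+\psi(-\theta)\}/\theta\ge(1-\varepsilon)q_--\varepsilon sL .$$

Under either new law, $Q$ has variance at most $Cs^2L$ and the log-likelihood ratio has variance at most $CL$, with $C=C(\varepsilon)$. Chebyshev's inequality, (1) and a change of measure give, for large $L$,
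$$P(\pm Q\ge q_\pm-6\varepsilon sL)\ge\tfrac12e^{-L'-C\sqrt L}\ge e^{-(1-\varepsilon/2)L}. \tag{16}$$

The variables $\|Z+a\|^2$ and $\|-Z+a\|^2$ have the same law, and their average is $\|Z\|^2+\|a\|^2$. A translate of $I$ therefore contains $Q$ with probability greater than $1-e^{-(1-\varepsilon/2)L}$. It must meet both tails in (16). Its length is thus at least $2w-12\varepsilon sL$, and $sL\le2w$. □

*Proof of Theorem 5* Give the means independent priors $N_p(0,\Sigma_i/h)$, where $h>0$. Suppose that the procedure stops with $N_i$ observations from $\pi_i$. The sampling and stopping rules do not affect the posterior. Hence the posterior of $\mu$ is Gaussian with covariance matrix $\Gamma=\sum_ib_i^2\Sigma_i/(N_i+h)$.

The posterior probability of noncoverage has mean at most $\alpha$. By Markov's inequality, it satisfies the bound in Lemma 6 except with probability $8e^{-\varepsilon L/2}$. For small $\alpha$, the bandwidth is therefore at least $(1-12\varepsilon)w(\Gamma)$ with probability at least $1-\varepsilon$ under the prior. The same then holds for some fixed values of the means.

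In case (i), homogeneity gives $\sum_iN_i+kh\ge(1-12\varepsilon)n_*$; take $h=\varepsilon n_*/k$. In case (ii), take $h=\varepsilon n$. Replacing $\varepsilon$ by $\varepsilon/13$ completes both cases. □

*Proof of Theorem 6* By rescaling, we may suppose that the shell is valid whenever $F=\operatorname{tr}(\Sigma^2)^{1/2}\le6$. Let $T$ be its center.

*Step 1: the center is accurate in every fixed direction.* Let $P$ have mean $\mu$ and $F\le5$, and let $u$ be a unit vector. Let $P_\pm$ be the mixture of $P$, with weight $1-1/n$, and the point mass at $\mu\pm\sqrt n\,u$. These laws have $F\le6$ and means $\mu\pm u/\sqrt n$. Also $P_\pm^n\ge P^n/4$ as measures.

Under $P^n$, the shell therefore contains both means with probability at least $1-8\alpha$. Subtracting their squared distances from $T$ gives
$$P^n\{|u^T(T-\mu)|>\sqrt n\,\delta/2\}\le8\alpha. \tag{17}$$

*Step 2: some observations influence the center.* Let $\sigma^2=p^{-1/2}$. Draw $\nu\sim N_p(0,\tau^2I)$, and then draw $x_1,\dots,x_n$ from $N_p(\nu,\sigma^2I)$. Put $W_i=(x_i-\nu)^T(T-\nu)/(p\sigma^2)$ and $e=\bar x-\nu$. Then
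$$\sum_iW_i=\frac{n\{\|e\|^2+e^T(T-\bar x)\}}{p\sigma^2}.$$
As $\tau\to\infty$, the conditional law of $e$ given the data approaches $N_p(0,\sigma^2I/n)$ in expected total variation distance. By symmetry and the law of large numbers, $P(\sum_iW_i\ge1/2)\ge0.4$ when $p$, and then $\tau$, is large.

Thus $H(z)=\sum_iP(|W_i|\ge z)$ satisfies $\int_0^1H(z)\,dz\ge0.2$. Since $H\le n$, the integral over $[1/(10n),1]$ is at least $0.1$. Hence there is $z$ in this interval with
$$H(z)\ge1/(100nz^2). \tag{18}$$

*Step 3: an undetectable outlier.* Put $\rho=200\alpha/H(z)$ and $M^2=1/\rho\le n/\alpha$. If $c$ is small, then $\rho\le1/(100n)\le z/10$. Take $p$ large enough that $M^2/p<\sigma^2$. Draw $\gamma\sim N_p(0,M^2I/p)$ independently of $\nu$, and sample from
$$P_{\nu,\gamma}=(1-\rho)N_p(\nu,\sigma^2I)+\rho\,N_p\{\nu+\gamma,(\sigma^2-M^2/p)I\}.$$
This law has mean $\nu+\rho\gamma$. If $\|\gamma\|\le2M$, it has $F\le1+\rho\|\gamma\|^2\le5$.

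With probability at least $\rho/2$, only the $i$th observation comes from the second component. Given this event, $(\nu,x_1,\dots,x_n)$ has exactly the law in Step 2. Given these variables as well, $\gamma$ is Gaussian with mean $M^2(x_i-\nu)/(p\sigma^2)$. Hence $\gamma^T(T-\nu)$ is conditionally symmetric about $M^2W_i$. Summing over the $n$ disjoint events gives
$$P\{|\gamma^T(T-\nu)|\ge M^2z\}\ge\rho H(z)/4=50\alpha .$$

For large $p$, $P(\|\gamma\|>2M)\le\alpha$. So there is a fixed pair $(\nu,\gamma)$ with $0<\|\gamma\|\le2M$ for which the last event has probability greater than $8\alpha$. On that event, with $u=\gamma/\|\gamma\|$,
$$|u^T(T-\nu-\rho\gamma)|\ge Mz/2-2\rho M\ge Mz/4 .$$
By (17), $\sqrt n\,\delta\ge Mz/2$. By (18), $M^2z^2\ge1/(20000\,n\alpha)$. The result follows. □

## References

Aoshima M, Yata K (2011) Two-stage procedures for high-dimensional data. Seq Anal 30:356–399

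Aoshima M, Yata K (2015) Asymptotic normality for inference on multisample, high-dimensional mean vectors under mild conditions. Methodol Comput Appl Probab 17:419–439

Aoshima M, Yata K (2018) Two-sample tests for high-dimension, strongly spiked eigenvalue models. Stat Sin 28:43–62

Batson J, Spielman DA, Srivastava N (2012) Twice-Ramanujan sparsifiers. SIAM J Comput 41:1704–1721

Blanchard G, Fermanian J-B (2021) Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730

Catoni O (2012) Challenging the empirical mean and empirical variance: a deviation study. Ann Inst Henri Poincaré Probab Stat 48:1148–1185

Chen SX, Qin YL (2010) A two-sample test for high-dimensional data with applications to gene-set testing. Ann Stat 38:808–835

Gupta S, Hopkins SB, Price E (2023) Beyond Catoni: sharper rates for heavy-tailed and robust mean estimation. arXiv:2311.13010

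Hammouda I, Minsker S, Ndaoud M (2026) Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799

Joly E, Lugosi G (2016) Robust estimation of U-statistics. Stoch Process Appl 126:3760–3773

Laurent B, Massart P (2000) Adaptive estimation of a quadratic functional by model selection. Ann Stat 28:1302–1338

Lee JCH, Valiant P (2022) Optimal sub-Gaussian mean estimation in very high dimensions. In: 13th Innovations in Theoretical Computer Science Conference

Lugosi G, Mendelson S (2019) Sub-Gaussian estimators of the mean of a random vector. Ann Stat 47:783–794

Oliveira RI (2016) The lower tail of random quadratic forms with applications to ordinary least squares. Probab Theory Relat Fields 166:1175–1194

Srivastava N, Vershynin R (2013) Covariance estimation for distributions with 2+ε moments. Ann Probab 41:3081–3111

Steinhardt J, Charikar M, Valiant G (2018) Resilience: a criterion for learning in the presence of arbitrary outliers. In: 9th Innovations in Theoretical Computer Science Conference

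Wang R, Xu W (2022) An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109:1117–1132

Yata K, Aoshima M (2010) Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. J Multivar Anal 101:2060–2077
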